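\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\begin{document}

\title{A Monotone Scheme for Pricing Resources in the Cloud\\ with a Tight Guarantee on All Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain, Mai and Vazirani showed that a cloud provider can collect a prescribed expected payment through a non-negative price function that minimizes all moments of the customer's profit deviation at once. Their function may charge more for fewer resources, and they asked for a monotone one. We determine how much of their guarantee survives. For every finite demand distribution we find, in polynomial time, a monotone non-negative price function with the prescribed mean whose profit deviation is within a factor
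\[ \frac{2}{1-e^{-2}}=2.313\ldots \]
of that of the best such function in every $L^\rho$ norm, $1\le\rho\le\infty$, simultaneously. No smaller constant is possible, even for one resource. The upper bound extends to all convex measures of absolute deviation and to any feasible system of bounds on prices and price differences, the comparison being with prices that obey the same system. We also answer their question as posed: a water-filling algorithm finds the monotone price of least variance. Its worst-case simultaneous factor is exactly $3$.
\end{abstract}

\section{Introduction}

A small company that rents computing resources pays for what it uses, whether or not the usage earns it anything. A large provider is much better placed to absorb these fluctuations. Jain, Mai and Vazirani \cite{JMV} proposed that the provider should do so, by tying its prices to the customer's revenue while keeping the expected payment unchanged. Their main theorem \cite[Theorem 4.2]{JMV} says that a water-filling algorithm finds a non-negative price function that minimizes the $\rho$-th moment of the customer's profit deviation for all $\rho>1$ together. Thus the two parties never have to agree on a definition of risk.

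This price function follows the revenue wherever it goes, so a customer may be able to lower the bill by renting more. The remedy in \cite{JMV} is to use linear prices and to minimize only the variance. The authors observe that monotonicity would be enough, and leave open the problem of finding the monotone price of least variance.

In this paper we ask for more, namely a monotone price that keeps a guarantee for all moments. Exact optimality for all of them is no longer possible. We show that a constant factor is possible, and we find the best constant.

\subsection{Related work}

The closest work is \cite{JMV}, whose model we use. Other studies of cloud pricing, such as \cite{KKS,DS}, concern welfare, the provider's revenue, or the cost of variable demand to the provider. The water-filling price has the form of an insurance contract with a deductible, and its optimality for all convex criteria is a form of Arrow's theorem \cite{Arrow,GS}.

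Exact simultaneous optimization of convex criteria was studied by Veinott \cite{Veinott}. Schoot Uiterkamp \cite{SU} showed that base polyhedra are the only compact convex sets having a least majorized point under all shifts and scalings. For other feasible sets one seeks simultaneous approximations \cite{AERW,GM,CS}. We take from Goel and Meyerson \cite{GM} the idea of reducing all convex criteria to a one-parameter family, and of computing the best factor for a given instance by linear programming. Our contribution is the tight bound on the value of that program.

Fitting a monotone function to data is the problem of isotonic regression \cite{BBBB}. Algorithms for one $\ell_\rho$ norm at a time are given in \cite{KRS}. A single fit can be optimal for all losses that are consistent for the same functional, such as the mean \cite{JMZ}, but this does not compare different norms. Section~\ref{sec.water} uses two known ideas: non-negativity can be imposed by clipping the regression \cite{NN}, and the regression is a contraction in symmetric norms (see \cite{YB} for total orders). Lemma~\ref{lem.closure}(a) is a form of the translation submodularity familiar from discrete convex analysis \cite{Murota}. We know of no earlier tight simultaneous bound for monotone non-negative functions with a prescribed mean.

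\subsection{Our results and techniques}

Demand has finite support throughout. The provider may impose any \emph{rules} that bound individual prices or differences of two prices, as long as some non-negative price with the required mean obeys them. Monotonicity is a system of such rules. So is the requirement that the customer never loses money. Let
\[ \alpha=\frac{2}{1-e^{-2}}. \]

Our main result, Theorem~\ref{thm.main}, is a polynomial time algorithm that finds one price function whose deviation is within a factor $\alpha$ of the best allowed by the rules, in every $L^\rho$ norm and, more generally, for every convex measure of absolute deviation. When the price of \cite{JMV} obeys the rules, the algorithm returns that price and the factor is $1$. Theorem~\ref{thm.lower} shows that $\alpha$ cannot be lowered, even with one resource, monotonicity as the only rule, and finite moments as the only criteria.

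Theorem~\ref{thm.water} settles the question of \cite{JMV}: the monotone price of least variance is obtained by water-filling on the isotonic regression of the revenue. Its worst-case simultaneous factor is exactly $3$, so the main result needs a different construction.

That construction considers, for each threshold $a$, the price that minimizes the expected deviation in excess of $a$. Each of these prices gives a ceiling under which our deviation should stay. The difficulty is that staying under all the ceilings might make the expected payment too large. An exchange argument shows that the ceilings that matter are nested. This leads to a discrete form of the inequality $Y'\le 2Y$ on the unit interval, which is where $e^{-2}$ comes from. The lower bound is an instance on which this inequality is tight.

\section{An insightful example}
\label{sec.example}

A customer rents one, two or three machines with probabilities $0.1$, $0.4$ and $0.5$, and earns \$22, \$12 and \$32 respectively. The provider wants \$17 in expectation, which leaves an expected profit of \$6. The scheme of \cite{JMV} charges $(16,6,26)$. This removes all risk, but it makes one machine more expensive than two.

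Under any monotone price, the profit with one machine exceeds the profit with two by at least \$10. The variance is least for the prices $(8,8,26)$, and for no others. The profit then deviates from its mean by $(8,-2,0)$. A customer who cares about high moments prefers the prices $(11,11,23)$, with deviations $(5,-5,3)$, although the variance rises from $8$ to $17$. So no monotone price is best for every moment.

Notice that accommodating the rare outcome raised the price of two machines, and that this was paid for by a discount on three machines. With many rare outcomes of different sizes, all such adjustments draw on the same budget.

\section{Model and definitions}
\label{sec.model}

There are $m$ resources. The customer's demand $\rr$ lies in a set $S\subset\R^m$ of size $N$ and has probability mass function $f>0$. We write $\E x=\sum_{\rr\in S}f(\rr)x(\rr)$, $\norm{x}_\rho=(\E|x|^\rho)^{1/\rho}$ and $\norm{x}_\infty=\max|x|$. Operations and inequalities on functions are pointwise, with $x_+=\max(x,0)$ and $x_-=(-x)_+$.

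The customer has a revenue function $v:S\to\R$, and the provider has a starting price function $q:S\to\R$ with $\E q\ge0$. As in \cite{JMV}, a price function $p$ is \emph{fair} if $\E p=\E q$. Every fair price gives the same expected profit $\mu=\E(v-q)$. The \emph{deviation} of $p$ is
\[ h_p=v-p-\mu, \]
so $p$ is fair exactly when $\E h_p=0$.

\begin{definition}
A \emph{rule} is an inequality of the form $p(\rr)\ge c$, $p(\rr)\le c$ or $p(\rr)-p(\sv)\le c$, where $c$ is a constant. Given a finite list of rules, a price function is \emph{admissible} if it is fair, is non-negative and obeys the rules.
\end{definition}

We always assume that an admissible price exists. A price is \emph{monotone} if $p(\rr)\le p(\sv)$ whenever $\rr\le\sv$ in every coordinate, and \emph{risk-free} if $p\le v$. Both properties can be expressed by rules, as can caps on marginal prices.

\begin{definition}
Let $\kappa\ge1$. An admissible price $p$ is \emph{$\kappa$-steady} if
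\[ \E\,\varphi(|h_p|/\kappa)\le\E\,\varphi(|h_{p'}|) \]
for every admissible $p'$ and every convex non-decreasing $\varphi:[0,\infty)\to\R$.
\end{definition}

In particular, a $\kappa$-steady price satisfies $\norm{h_p}_\rho\le\kappa\norm{h_{p'}}_\rho$ for all $1\le\rho\le\infty$. A $1$-steady price with no rules is a steady-profit price in the sense of \cite{JMV}, whose moments we read as absolute moments. For $a\ge0$ define
\[ \OPT(a)=\min\{\E(|h_p|-a)_+ : p\text{ admissible}\}. \]

\begin{lemma}\label{lem.threshold}
An admissible price $p$ is $\kappa$-steady if and only if $\E(|h_p|-\kappa a)_+\le\kappa\,\OPT(a)$ for all $a\ge0$.
\end{lemma}

\begin{proof}
The condition is the definition restricted to the functions $\varphi(t)=(t-a)_+$. On a finite subset of $[0,\infty)$, every convex non-decreasing function agrees with a constant plus a non-negative combination of these.
\end{proof}

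A \emph{difference polyhedron} is a set of functions on $S$ defined by finitely many inequalities of the three forms allowed in rules. A \emph{truncation} is a non-decreasing $1$-Lipschitz function $\psi:\R\to\R$ with $\psi(0)=0$.

\begin{lemma}\label{lem.closure}
Let $x$ and $x'$ belong to a difference polyhedron $\mathcal K$.
\begin{enumerate}
\item[(a)] For every truncation $\psi$, we have $x+\psi(x'-x)\in\mathcal K$.
\item[(b)] Let $\Phi:\R\to\R$ be differentiable and $w:S\to\R$. If $x$ minimizes $\E\,\Phi(x-w)$ over $\mathcal K$, then $\E[\Phi'(x-w)\,\psi(x'-x)]\ge0$ for every non-decreasing $\psi$ with $\psi(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $t+\psi(t'-t)$ lies between $t$ and $t'$, so bounds on single values are preserved. It is non-decreasing in each of $t$ and $t'$, and increases by $c$ when both do. Hence inequalities $x(\rr)\le x(\sv)+c$ are preserved too. This proves (a).

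For (b), the function $x'-x$ takes finitely many values. For all small $\delta>0$, the function $\delta\psi$ agrees with a truncation on these values. So $x+\delta\psi(x'-x)\in\mathcal K$, and the derivative of the objective at $\delta=0$ is non-negative.
\end{proof}

\section{A monotone water-filling algorithm}
\label{sec.water}

In this section monotonicity is the only rule. The algorithm, given in Figure~\ref{fig.water}, first replaces the revenue by the nearest monotone function and then fills as in \cite{JMV}. Its first step is a standard isotonic regression, which is a convex quadratic program. Its second step needs only a sort, since $\E(\hat v-L)_+$ is continuous, non-increasing and piecewise linear in $L$, and takes every non-negative value.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
$p=\textsc{MonotoneWaterlevel}(f,q,v)$

\textbf{Input:} Distribution $f$, starting price $q$, revenue $v$.

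\textbf{Output:} The monotone, fair, non-negative price of least profit variance.
\begin{enumerate}
\item Find the monotone function $\hat v$ that minimizes $\E(v-\hat v)^2$.
\item Find $L$ with $\E(\hat v-L)_+=\E q$, and return $p=(\hat v-L)_+$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm for minimizing the variance over monotone prices.}
\label{fig.water}
\end{figure}

The following lemma is the known optimality of water-filling \cite{Arrow,GS,JMV}, in the form we need.

\begin{lemma}\label{lem.water}
Let $w:S\to\R$, suppose that $p=(w-L)_+$ is fair, and put $g=w-\mu-p$. Let $p'$ be fair and non-negative. Then $\E[\xi(g)(p-p')]\ge0$ for every non-decreasing $\xi$, and $\E\,\Theta(g)\le\E\,\Theta(w-\mu-p')$ for every convex $\Theta:\R\to\R$.
\end{lemma}

\begin{proof}
We have $g=\min(w,L)-\mu$. In the product $(\xi(g)-\xi(L-\mu))(p-p')$, the first factor vanishes where $p>0$, and both factors are non-positive where $p=0$. Since $\E(p-p')=0$, the first claim follows. For the second, take $\xi$ to be a subgradient of $\Theta$.
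\end{proof}

\begin{theorem}\label{thm.water}
Let monotonicity be the only rule, and let $p$ be the output of \textsc{MonotoneWaterlevel}.
\begin{enumerate}
\item[(a)] The price $p$ is the unique admissible price of least profit variance.
\item[(b)] For every admissible $p'$, every monotone $u:S\to\R$ and $1\le\rho\le\infty$,
\[ \norm{h_p}_\rho\le\norm{h_{p'}}_\rho+2\norm{v-u}_\rho. \]
\item[(c)] The price $p$ is $3$-steady. The constant $3$ cannot be lowered for this algorithm, even for $m=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly $p$ is admissible. Put $g=\hat v-\mu-p$, so that $h_p=(v-\hat v)+g$, and let $p'$ be admissible.

(a) The function $\hat v+p'-p=\min(\hat v,L)+p'$ is monotone. The optimality of $\hat v$ therefore gives $\E[(v-\hat v)(p-p')]\ge0$. Lemma~\ref{lem.water} gives $\E[g(p-p')]\ge0$. As $h_{p'}=h_p+(p-p')$, we get $\E h_{p'}^2\ge\E h_p^2+\E(p-p')^2$.

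(b) Let $\Theta:\R\to\R$ be even and convex, with a subgradient $\psi$ chosen so that $\psi(0)=0$. For monotone $u$,
\[ \Theta(u-v)\ge\Theta(u-\hat v)+\psi(u-\hat v)(\hat v-v). \]
The last term has non-negative mean by Lemma~\ref{lem.closure}(b). Hence
\begin{equation}\label{eq.contract}
\E\,\Theta(u-\hat v)\le\E\,\Theta(v-u).
\end{equation}
Lemma~\ref{lem.water}, followed by \eqref{eq.contract} for the monotone function $\mu+p'$, gives
\begin{equation}\label{eq.g}
\E\,\Theta(g)\le\E\,\Theta(\hat v-\mu-p')\le\E\,\Theta(h_{p'}).
\end{equation}
Now write $h_p=(v-u)+(u-\hat v)+g$ and use the triangle inequality. The case $\rho=\infty$ follows by taking a limit.

(c) Take $u=\mu+p'$ in this decomposition. By convexity, \eqref{eq.contract} and \eqref{eq.g}, we have $\E\,\Theta(h_p/3)\le\E\,\Theta(h_{p'})$. So $p$ is $3$-steady.

For tightness, let $S=\{1,2,3,4\}$ and
\[ f=(\tfrac12-\delta,\ \tfrac12-\delta^2,\ \delta^2,\ \delta),\qquad v=(0,2,6,4),\qquad q=(0,0,4,4). \]
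Then $\mu=1$, the price $q$ is admissible, and $|h_q|=1$ everywhere. As $\delta\to0$ we have $\hat v\to(0,2,4,4)$ and $\E q=4(\delta+\delta^2)\to0$. The level $L=2$ collects only $(2+o(1))(\delta+\delta^2)$, so $L<2$. Also $(\frac12-\delta^2)(2-L)\le\E q$, so $L\to2$. Therefore $p(3)\to2$ and $h_p(3)\to3$.
\end{proof}

If $v$ is monotone, then $p$ is the price of \cite{JMV}, and (b) with $u=v$ recovers its optimality for all moments. In general, (b) says that this optimality degrades continuously with the distance of $v$ from the monotone functions.

\section{A linear programming algorithm}
\label{sec.main}

We now allow arbitrary rules, and compute a price with the following properties:
\begin{enumerate}
\item \emph{Admissibility:} It is fair and non-negative, and it obeys the rules.
\item \emph{Stability:} It is $\alpha$-steady.
\item \emph{Consistency:} It is the price of \cite{JMV} whenever that price obeys the rules.
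\end{enumerate}
The algorithm is given in Figure~\ref{fig.main}. Throughout this section,
\[ n=\max(N,12),\qquad \varepsilon=\frac1{4n},\qquad \beta=\frac{2}{1-(1-2/n)^n},\qquad f_{\min}=\min_{\rr\in S} f(\rr). \]
We will use the inequalities
\begin{equation}\label{eq.beta}
\tfrac94<\beta\qquad\text{and}\qquad(1+\varepsilon)\beta\le\alpha.
\end{equation}
The first holds because $(1-2/n)^n\ge(5/6)^{12}>1/9$. For the second, $(1-2/n)^n\le e^{-2-2/n}$ gives
\[ \frac\alpha\beta\ge1+\frac{1-e^{-2/n}}{e^2-1}\ge1+\frac{2}{6.4\,(n+2)}\ge1+\frac1{4n}. \]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
$p=\textsc{SteadyPricing}(f,q,v,\text{rules})$

\textbf{Input:} Distribution $f$, starting price $q$, revenue $v$, a list of rules.

\textbf{Output:} An $\alpha$-steady price.
\begin{enumerate}
\item Find $L$ such that $(v-L)_+$ is fair. If this price obeys the rules, return it.
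\item Compute $\OPT(0)$. Set $a_0=0$ and $a_j=\varepsilon(1+\varepsilon)^{j-2}\,\OPT(0)$ for $1\le j\le K$, where $K$ is the first index with $a_K\ge\OPT(0)/f_{\min}$.
\item Compute $\OPT(a_j)$ for $1\le j\le K$.
\item Minimize $\kappa$ over $\kappa\ge1$ and admissible $p$, subject to
\[ \E(|h_p|-\kappa a_j)_+\le\kappa\,\OPT(a_j)\qquad(0\le j\le K). \]
Return the minimizing $p$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm for computing an $\alpha$-steady price.}
\label{fig.main}
\end{figure}

The work lies in showing that Step 4 has value at most $\beta$. The objects introduced below serve only this purpose, and the algorithm does not compute them.

Every admissible price satisfies $p(\rr)\le\E q/f(\rr)$, so we may add these inequalities to the rules. Let $\HH$ be the set of deviations of the non-negative prices that obey the rules, fair or not. It is a bounded difference polyhedron, and $\HH_0=\{h\in\HH:\E h=0\}$ is the set of admissible deviations. We use nothing else about $\HH$, so the arguments also apply to $-\HH$.

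The set $\HH$ is compact and closed under maxima, so it has a largest element $T$. Since $\HH_0$ is non-empty, $\E T\ge0$. For $a\ge0$, let $h_a\in\HH_0$ attain $\OPT(a)$ and, subject to this, minimize $\E h_a^2$. Our first lemma compares these optima.

\begin{lemma}\label{lem.nest}
Let $0\le a<b$. Either $h_b-b\le h_a-a$ on all of $S$, or $h_b+b\ge h_a+a$ on all of $S$.
\end{lemma}

\begin{proof}
Put $d=h_b-h_a$, and suppose that $\max d>b-a$ and $\min d<-(b-a)$. By continuity there are $s,s'\ge b-a$ with $\E(d-s)_+=\E(-d-s')_+>0$. Let
\[ \eta=(d-s)_+-(-d-s')_+. \]
Then $\E\eta=0$ and $\eta\not\equiv0$. By Lemma~\ref{lem.closure}(a), both $h_a+\eta$ and $h_b-\eta$ lie in $\HH_0$.

Write $D_a(t)=(|t|-a)_+$. Since $s\ge b-a>0$, we have $D_a'(t)\le D_b'(t+s)$ for almost every $t$. Indeed, $t>a$ implies $t+s>b$, and $t>-a$ implies $t+s>-b$. At a point where $\eta>0$ we have $h_b-\eta=h_a+s$. Integrating over $t\in[h_a,h_a+\eta]$ gives
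\[ D_a(h_a+\eta)+D_b(h_b-\eta)\le D_a(h_a)+D_b(h_b). \]
At the same point,
\[ (h_a+\eta)^2+(h_b-\eta)^2=h_a^2+h_b^2-2s\eta<h_a^2+h_b^2. \]
By symmetry both inequalities also hold where $\eta<0$. Taking means in the first shows that $h_a+\eta$ attains $\OPT(a)$ and $h_b-\eta$ attains $\OPT(b)$. Taking means in the second then contradicts the choice of $h_a$ or of $h_b$.
\end{proof}

Next we choose a floor from which deviations will be raised. Define
\[ \Phi(t)=\tfrac23\,t_+^{3/2}+\tfrac43\,t_-^{3/2},\qquad\text{so that}\qquad\Phi'(t)=\sqrt{t_+}-2\sqrt{t_-}. \]
Let $B$ minimize $\E\,\Phi(h)$ over $h\in\HH$. We call $B$ the \emph{anchor} of $\HH$. Its mean need not be zero. For $a\ge0$, define the \emph{ceiling} $C_a$ and the \emph{overshoot} $y_a$ by
\[ C_a=\max\{h_a+(\beta-1)a,\ B+(\beta-2)a\},\qquad y_a=(h_a-B-a)_+. \]
The function $\Phi$ is chosen so that any deviation between the anchor and the ceiling is good for the threshold $a$, with $\E y_a$ to spare.

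\begin{lemma}\label{lem.sandwich}
If $B\le h\le C_a$, then $\E(|h|-\beta a)_++\E y_a\le\frac94\OPT(a)$.
\end{lemma}

\begin{proof}
Put
\[ y=y_a,\qquad z=(B-h_a-a)_+,\qquad\omega=(|h_a|-a)_+,\qquad c=(|h|-\beta a)_+. \]
Note that $C_a=h_a+(\beta-1)a+z$. The quantity $\sqrt y-\sqrt z$ is a non-decreasing function of $h_a-B$ that vanishes at $0$. By Lemma~\ref{lem.closure}(b), $\E[\Phi'(B)(\sqrt y-\sqrt z)]\ge0$. So it is enough to prove, at each point, that
\[ \Lambda:=c+y+\Phi'(B)(\sqrt y-\sqrt z)\le\tfrac94\,\omega. \]
At most one of $y$ and $z$ is positive.

\emph{Case 1: $y=z=0$.} Here $h_a-a\le B\le h\le h_a+(\beta-1)a$. Thus $|h|\le|h_a|+(\beta-1)a$, and $\Lambda=c\le\omega$.

\emph{Case 2: $y>0$.} Here $h_a=B+a+y$, so $\omega=(B+y)_++(-B-y-2a)_+$. Since $B\le h\le B+y+\beta a$,
\[ c\le(B+y)_++(-B-2a)_+\le\omega+\min(y,B_-). \]
If $B\ge0$, then $\omega=B+y$ and
\[ \Lambda\le\omega+y+\sqrt{By}\le\omega+y+B+\tfrac14y\le\tfrac94\,\omega. \]
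If $B<0$, put $x=\min(y,|B|)\le\sqrt{|B|y}$. Then
\[ \Lambda\le\omega+x+y-2x=\omega+(B+y)_+\le2\omega. \]

\emph{Case 3: $z>0$.} Here $h_a=B-a-z$, so $\omega=(B-z-2a)_++(z-B)_+$. Since $B\le h\le B+(\beta-2)a$, we have $c\le(|B|-2a)_+$. If $B\ge0$, then $c\le\omega+\min(B,z)\le\omega+\sqrt{Bz}$, and so $\Lambda\le\omega$. If $B<0$, then $\omega=z+|B|$ and
\[ \Lambda\le|B|+2\sqrt{|B|z}\le2|B|+z\le2\omega.\qedhere \]
\end{proof}

The constant $\beta$ is dictated by the following inequality.

\begin{lemma}\label{lem.growth}
Let $k\le n$, let $\pi_1,\dots,\pi_k>0$ have sum $1$, and let $b_1,\dots,b_k\ge0$. Suppose that real numbers $Y_0,\dots,Y_k$ satisfy $Y_j\le b_j$ and $Y_j-Y_{j-1}\le2\pi_jb_j$ for $1\le j\le k$. Then $Y_k\le\beta\sum_j\pi_jb_j$.
\end{lemma}

\begin{proof}
Let $w_0=0$ and $w_j=1-\prod_{i\le j}(1-2\pi_i)_+$. Then $w_j\ge0$ and $0\le w_j-w_{j-1}\le2\pi_j(1-w_{j-1})$. Hence
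\begin{align*}
w_jY_j-w_{j-1}Y_{j-1}&=(w_j-w_{j-1})Y_j+w_{j-1}(Y_j-Y_{j-1})\\
&\le2\pi_j(1-w_{j-1})b_j+2\pi_jw_{j-1}b_j=2\pi_jb_j.
\end{align*}
Summing gives $w_kY_k\le2\sum_j\pi_jb_j$. If some $\pi_i\ge1/2$, then $w_k=1$. Otherwise, pad the product with $n-k$ factors equal to $1$ and apply the AM--GM inequality, to get $w_k\ge1-(1-2/n)^n$. In both cases $w_k\ge2/\beta$, and the lemma follows.
\end{proof}

Fix a finite set $A\subset[0,\infty)$ of thresholds. For $a\in A$, let
\[ H_a=\min\Big\{T,\ \min_{b\in A,\ b\ge a}C_b\Big\}. \]
The inequalities on differences that define $\HH$ are preserved by maxima, minima and the addition of constants. Also $B\le H_a\le T$. Hence $H_a\in\HH$. Moreover, $H_a$ is non-decreasing in $a$. We show that its mean falls short of zero by no more than the amount left over in Lemma~\ref{lem.sandwich}.

\begin{lemma}\label{lem.mean}
For every $a\in A$, we have $\E H_a\ge-\E y_a$.
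\end{lemma}

\begin{proof}
Let $F=\{\rr:H_a(\rr)<T(\rr)\}$. If $F$ is empty, then $\E H_a=\E T\ge0$. Otherwise, partition $F$ into non-empty sets $S_1,\dots,S_k$ such that $H_a=C_{b_j}$ on $S_j$, where $a\le b_1<\dots<b_k$ belong to $A$. Note that $k\le N\le n$. Put $U_b=B+b-h_b$, so that
\[ C_b=B+\beta b-\min(U_b,2b). \]

Let $b\in A$ with $a\le b<b_j$. If $h_{b_j}+b_j\ge h_b+b$ everywhere, then $C_{b_j}>C_b$ everywhere, because $\beta>2$. This is false on $S_j$. Lemma~\ref{lem.nest} therefore gives $U_{b_j}\ge U_b$ everywhere. Consequently,
\begin{equation}\label{eq.nested}
U_{b_j}\ge U_{b_i}\quad(i\le j)\qquad\text{and}\qquad U_{b_j}\ge U_a\ge-y_a.
\end{equation}

Define $u$ on $F$ by $u=\min(U_{b_i},2b_i)$ on $S_i$. Let $\sigma=\E\one_F$ and $\pi_j=\E\one_{S_j}/\sigma$. For $0\le j\le k$, define $Y_j$ by
\[ \sigma Y_j=\sum_{i\le j}\E[u\one_{S_i}]-\E[T\one_{S\setminus F}]-\E[B\one_F]-\E y_a. \]
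Since $u\le2b_j$ on $S_j$, we have $Y_j-Y_{j-1}\le2\pi_jb_j$. By \eqref{eq.nested} and the definition of $T$,
\[ h_{b_j}\le\begin{cases}B+b_j-u&\text{on }S_i\text{ for }i\le j,\\ B+b_j+y_a&\text{on }S_i\text{ for }i>j,\\ T&\text{on }S\setminus F.\end{cases} \]
Taking means and using $y_a\ge0$, we get $0=\E h_{b_j}\le\sigma(b_j-Y_j)$. So Lemma~\ref{lem.growth} applies. Finally, $H_a=B+\beta b_j-u$ on $S_j$ and $H_a=T$ outside $F$, whence
\[ \E H_a+\E y_a=\sigma\Big(\beta\sum_j\pi_jb_j-Y_k\Big)\ge0.\qedhere \]
\end{proof}

\begin{lemma}\label{lem.exist}
For every finite $A\subset[0,\infty)$ there is an $h\in\HH_0$ such that
\begin{equation}\label{eq.goal}
\E(|h|-\beta a)_+\le\tfrac94\OPT(a)\qquad\text{for all }a\in A.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\E B\le0$. Join $B$, the functions $H_a$ in increasing order of $a$, and $T$ by line segments. This gives a pointwise non-decreasing path in $\HH$. Since $\E B\le0\le\E T$, the path contains a function $h$ with $\E h=0$.

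Fix $a\in A$ and put $\tilde h=\min(h,H_a)$. Both $h$ and $H_a$ lie on the path, so $\tilde h$ equals one of them. In either case Lemma~\ref{lem.mean} gives $\E(h-\tilde h)\le\E y_a$. As $B\le\tilde h\le C_a$, Lemma~\ref{lem.sandwich} gives
\[ \E(|h|-\beta a)_+\le\E(|\tilde h|-\beta a)_++\E(h-\tilde h)\le\tfrac94\OPT(a). \]

Now let $B'$ be the anchor of $-\HH$, a set with the same values $\OPT(a)$. If $\E B'\le0$, apply the argument above to $-\HH$ and negate the result.

It remains to consider $\E B>0>\E(-B')$. Both $B$ and $-B'$ lie in $\HH$. Both satisfy \eqref{eq.goal}, by Lemma~\ref{lem.sandwich} applied to the anchors themselves. The left side of \eqref{eq.goal} is convex in $h$, so the convex combination of $B$ and $-B'$ with mean zero is as required.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm.main}
Given $f$, $q$, $v$ and any list of rules for which an admissible price exists, \textsc{SteadyPricing} returns an $\alpha$-steady price $p$, where $\alpha=2/(1-e^{-2})$. In particular,
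\[ \norm{v-p-\mu}_\rho\le\alpha\norm{v-p'-\mu}_\rho \]
for every admissible $p'$ and all $1\le\rho\le\infty$. If the instance has a $\kappa$-steady price, then $p$ is also $(1+\frac1{4n})\kappa$-steady. For rational input, the running time is polynomial in the input length.
\end{theorem}

\begin{proof}
A price returned in Step 1 is $1$-steady, by Lemma~\ref{lem.water} with $w=v$. If $\OPT(0)=0$, then $v-\mu$ is admissible and is returned in Step 1. So suppose that the algorithm continues, with $\OPT(0)>0$.

Let $\kappa^*$ be the value of Step 4, and let $h=h_p$. By Lemma~\ref{lem.exist} and \eqref{eq.beta}, $\kappa^*\le\beta$. By Lemma~\ref{lem.threshold}, $\kappa^*\le\kappa$ whenever a $\kappa$-steady price exists. In view of \eqref{eq.beta}, it suffices to show that $p$ is $(1+\varepsilon)\kappa^*$-steady. We check the condition of Lemma~\ref{lem.threshold} in three ranges.

If $0\le a\le a_1$, then $\OPT(a)\ge\OPT(0)-a_1=\OPT(0)/(1+\varepsilon)$. Hence
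\[ \E|h|\le\kappa^*\OPT(0)\le(1+\varepsilon)\kappa^*\OPT(a). \]
If $a_j\le a\le a_{j+1}$ with $1\le j<K$, then $(1+\varepsilon)a\ge a_{j+1}$. Hence
\[ \E(|h|-(1+\varepsilon)\kappa^*a)_+\le\kappa^*\OPT(a_{j+1})\le\kappa^*\OPT(a). \]
Finally, a deviation attaining $\OPT(0)$ is bounded in absolute value by $\OPT(0)/f_{\min}\le a_K$. So $\OPT(a_K)=0$ and $|h|\le\kappa^*a_K$, which covers $a\ge a_K$.

For the running time, $K=O(n\log(n/f_{\min}))$, and the $a_j$ have polynomial bit length. Step 4 is a linear program: introduce variables $x_j(\rr)\ge0$ with $x_j(\rr)\ge\pm h_p(\rr)-\kappa a_j$, and require $\E x_j\le\kappa\,\OPT(a_j)$. Each $\OPT(a_j)$ is the value of a similar linear program.
\end{proof}

The main theorem of \cite{JMV} also concerns the customer's smallest profit. We obtain the corresponding statement by adding the rules $p\le v-\lambda$. The largest feasible $\lambda$ is the value of a linear program.

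\begin{corollary}\label{cor.floor}
If a monotone, fair, non-negative price with profit at least $\lambda$ everywhere exists, then one that is $\alpha$-steady among all such prices can be found in polynomial time. This covers risk-free prices, with $\lambda=0$, and prices that maximize the minimum profit.
\end{corollary}

If the rules do not involve the reported revenue, then neither does the set of admissible prices. A false report can then only select another admissible price.

\begin{corollary}
Suppose that $f$, $q$ and the rules do not depend on the reported revenue. Then no false report changes the customer's expected profit. Under \textsc{SteadyPricing}, no false report reduces any $L^\rho$ norm of the true deviation by more than a factor $\alpha$. Under \textsc{MonotoneWaterlevel}, no false report reduces the variance.
\end{corollary}

\begin{remark}
In Corollary~\ref{cor.floor}, the comparison has to be with prices that give the same guarantee on profit. Take $S=\{1,2,3\}$, $f=(\frac12,\frac12-\delta,\delta)$, $v=(1,3,1)$ and $q=(0,2,2)$. The monotone price $q$ has profit variance $O(\delta)$. The only monotone, fair, risk-free price is the constant $1$, whose profit variance tends to $1$ as $\delta\to0$.
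\end{remark}

\section{A matching lower bound}
\label{sec.lower}

We repeat the conflict of Section~\ref{sec.example} at $k$ scales. Each scale has a rare outcome that only sufficiently high moments can see.

\begin{theorem}\label{thm.lower}
For every $\kappa<\alpha$ there is an instance with one resource and non-negative revenue that has the following property. For every monotone, fair, non-negative price $p$, there are a finite $\rho>1$ and a monotone, fair, non-negative, risk-free price $p'$ with $\norm{h_p}_\rho>\kappa\norm{h_{p'}}_\rho$.
\end{theorem}

\begin{proof}
We may assume $\kappa\ge1$. Choose $k\ge3$ with $\kappa<2/(1-(1-2/k)^k)$, and put $t_j=(1-2/k)^{-j}$ for $0\le j\le k$. Then $t_j-t_{j-1}=2t_j/k$, so
\begin{equation}\label{eq.t}
\frac2k\sum_{i=1}^jt_i=t_j-1.
\end{equation}
Let $s$ be a large integer. All limits below are as $s\to\infty$ with $k$ fixed. For $1\le j\le k$, put $\delta_j=2^{-s^{2j}}$ and $\rho_j=s^{2j+1}$. Then $\delta_i^{1/\rho_j}$ tends to $1$ if $i\le j$, and to $0$ if $i>j$. Put $M=3t_k$ and $\theta=4\sum_i t_i\delta_i$, so that $\theta\to0$. The instance has $S=\{0,1,\dots,2k\}$ and, for $1\le i\le k$,
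\[
\begin{array}{c|ccc}
\text{demand}&0&2i-1&2i\\ \hline
f&\frac12&\delta_i&\frac1{2k}-\delta_i\\[2pt]
v-M&-1-\theta&iM+2t_i&iM
\end{array}
\]
We take $q$ to be the constant $\E v-M$, so that $\mu=M$. For large $s$, both $v$ and $q$ are positive.

We first construct a good price for each $\rho_j$. Let $c_{ij}=t_j-2t_i$ for $i\le j$, and $c_{ij}=t_j$ for $i>j$. Then $|c_{ij}|\le t_j$, and $\frac1k\sum_ic_{ij}=1$ by \eqref{eq.t}. Define
\[ p_j(0)=0,\qquad p_j(2i-1)=p_j(2i)=iM-c_{ij}. \]
This price is monotone and non-negative, because $M=3t_k$. Its deviation is $-1-\theta$ at $0$, is $c_{ij}+2t_i$ at $2i-1$, and is $c_{ij}$ at $2i$. The mean deviation is
\[ -\frac{1+\theta}2+\frac1{2k}\sum_ic_{ij}+2\sum_it_i\delta_i=0, \]
so $p_j$ is fair. For large $s$ we have $1+\theta\le t_1$. The deviation is then at least $-t_k>-\mu$, so $p_j$ is risk-free. Its absolute value is at most $t_j$, except at the points $2i-1$ with $i>j$, where it is at most $M$. Therefore
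\[ \norm{h_{p_j}}_{\rho_j}\le t_j+M\sum_{i>j}\delta_i^{1/\rho_j}=t_j+o(1). \]

Suppose that, for arbitrarily large $s$, some monotone, fair, non-negative $p$ satisfies $\norm{h_p}_{\rho_j}\le\kappa\norm{h_{p_j}}_{\rho_j}$ for all $j$. Then
\[ h_p(2j-1)\le\delta_j^{-1/\rho_j}\norm{h_p}_{\rho_j}\le\kappa t_j+o(1). \]
Monotonicity gives $h_p(2j)\le h_p(2j-1)-2t_j\le(\kappa-2)t_j+o(1)$. Non-negativity gives $h_p(0)\le-1$. By fairness and \eqref{eq.t},
\[ 0=\E h_p\le-\frac12+\frac{\kappa-2}{2k}\sum_{j=1}^kt_j+o(1)=-\frac12+\frac{(\kappa-2)(t_k-1)}4+o(1). \]
In the limit, $\kappa\ge2+2/(t_k-1)=2/(1-(1-2/k)^k)$. This contradicts the choice of $k$.
\end{proof}

Thus $\alpha$ is the best constant for monotone prices, whether or not they are also required to be risk-free.

\section{Discussion}

A constant simultaneous factor depends on the form of the rules. Linear prices, the class used in \cite{JMV} to ensure monotonicity, admit none, even when compared only with each other. To see this, take $R>1$ and
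\[ S=\{0,1,R\},\qquad f=\big(\tfrac{1-\delta}2,\tfrac{1-\delta}2,\delta\big),\qquad v=(R,R,2R),\qquad q\equiv R, \]
and let $\delta\to0$. The fair linear price of slope $0$ has profit variance tending to $0$. A linear price within a bounded factor of it must have slope tending to $0$, and hence maximum deviation at least $R/2-o(1)$. The fair linear price of slope $1$ has maximum deviation at most $1$. So the factor is at least $R/2-o(1)$, and $R$ is arbitrary.

Two questions remain. First, \textsc{SteadyPricing} solves linear programs and is much slower than the water-filling algorithm of \cite{JMV}. Can the factor $\alpha$ be reached in nearly linear time, at least for one resource? Second, a provider may want prices to be subadditive as well as monotone, so that customers gain nothing by splitting a request. Such constraints involve three prices at a time, and Lemma~\ref{lem.closure} does not cover them. We do not know whether a constant factor is possible in that setting.

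\end{document}
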